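# How Far the Q-linear Convergence of the Steepest Descent Method Extends beyond Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan proved that, on strictly convex quadratics, the steepest descent method with exact line searches converges Q-linearly in the 2-norm, however large the condition number $\kappa$ is. We determine how far from quadratic the objective may be. Suppose that its curvature lies between $H$ and $\gamma H$ for some positive definite matrix $H$. If $\gamma<6+4\sqrt2$, the convergence is Q-linear for every $\kappa$. For every $\gamma>6+4\sqrt2$ we construct a function of two variables, with Lipschitz gradient, on which the error increases at every fourth iteration. Yuan's exact factor remains valid if $\gamma\le2$, or if the function is symmetric about its minimizer. For fixed $\gamma>144$, in $O(\log\kappa)$ dimensions, the error can grow by a power of $\kappa$. The best exponent is $1/2-\Theta(\gamma^{-1/2})$.

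**Keywords:** steepest descent, exact line search, Q-linear convergence, lower bounds.

## 1 Introduction

Let $f$ be a differentiable, strongly convex function on $\Re^n$ with minimizer $x^*$. From a starting point $x_1$, the steepest descent method with exact line searches computes

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k),\qquad \alpha_k=\arg\min_{\alpha>0}f(x_k-\alpha g_k). \tag{1.1}$$

Throughout, $\|\cdot\|$ is the 2-norm, $\kappa>1$, and $\rho=(\kappa-1)/(\kappa+1)$.

For quadratic $f$, it follows from Hestenes and Stiefel (1952) that $\|x_k-x^*\|$ decreases. Yuan (2010) found the exact rate. If the Hessian has condition number at most $\kappa$, then

$$\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\le q(\kappa):=\max_{t\ge0}\sqrt{\phi(t)},\qquad 
\phi(t)=\frac{(\kappa-1)^2\,t\,(t+\kappa^2)}{(\kappa+t)^2(\kappa^2t+1)}. \tag{1.2}$$

Equality is attained in two dimensions, and

$$\rho<q(\kappa)<\frac{\kappa-1}{\kappa+1/\sqrt{2\kappa}}. \tag{1.3}$$

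Thus the constant in (1.2) cannot be reduced, and what remains to be improved is the hypothesis that $f$ is quadratic.

For positive definite matrices $A\preceq B$, let $\mathcal F(A,B)$ be the set of differentiable $f$ such that $f-\frac12x^TAx$ and $\frac12x^TBx-f$ are convex. For twice differentiable functions this means $A\preceq\nabla^2f\preceq B$. Write $\mathcal F_{\mu,L}=\mathcal F(\mu I,LI)$.

For function values the quadratic hypothesis can be dropped. De Klerk, Glineur and Taylor (2017) showed that the classical factor $\rho^2$ holds on all of $\mathcal F_{\mu,\kappa\mu}$. For the distance to the minimizer, the best bound that we have found in the literature is that of de Klerk, Glineur and Taylor (2020):

$$\|x_{k+1}-x^*\|\le\frac{\kappa-1}{2\sqrt\kappa}\,\|x_k-x^*\|. \tag{1.4}$$

This is a contraction only for $\kappa<3+2\sqrt2$. Without strong convexity the iterates need not converge at all (Bolte and Pauwels, 2022). Neither (1.2) nor (1.4) gives a contraction for an ill-conditioned function that is only slightly nonquadratic.

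We therefore measure ill-conditioning and nonquadraticity separately. For $1\le\gamma\le\kappa$, let $\mathcal C(\kappa,\gamma)$ consist of the functions, of any number of variables, such that

$$f\in\mathcal F_{\mu,\kappa\mu}\cap\mathcal F(H,\gamma H)\quad\text{for some }\mu>0,\ H\succ0. \tag{1.5}$$

The case $\gamma=1$ is the setting of (1.2), and $\gamma=\kappa$ is that of (1.4). A typical member is $\sum_i\ell_i(a_i^Tx)$, where $1\le\ell_i''\le\gamma$ and the $a_i$ span $\Re^n$. Here $\gamma$ depends only on the losses, while $\kappa$ also depends on the data. Karimireddy, Stich and Jaggi (2018) use a closely related condition, stability of the Hessian, to study Newton's method.

Taking suprema over $f\in\mathcal C(\kappa,\gamma)$ and $x_1\ne x^*$, define

$$Q(\kappa,\gamma)=\sup\frac{\|x_2-x^*\|}{\|x_1-x^*\|},\qquad 
R(\kappa,\gamma)=\sup\,\sup_{k\ge1}\frac{\|x_k-x^*\|}{\|x_1-x^*\|}. \tag{1.6}$$

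We prove that $Q(\kappa,\gamma)<1$ if and only if

$$\gamma<\gamma_*:=6+4\sqrt2\approx11.66 . \tag{1.7}$$

This threshold does not involve $\kappa$. Below it we determine $1-Q^2$ up to an absolute constant factor, and for $\gamma\le2$ we have $Q=q(\kappa)$ exactly. Above it, Q-linear convergence can fail even asymptotically. For fixed $\gamma>144$ the increases can accumulate, so that $R$ grows like a power of $\kappa$ although $Q$ stays bounded.

Section 2 replaces the function by inequalities between vectors. Section 3 bounds a single step. Section 4 gives the two dimensional example, and Section 5 treats many steps in high dimension. The theorems are collected in Section 6, which is followed by a short discussion.

## 2 Reformulation

We assume from now on that $x^*=0$ and $f(0)=0$, and we put

$$s=\sqrt\gamma,\qquad r=\frac{(s-1)^2}{2s-1},\qquad m=\frac{s(s-1)^2}{(2s-1)^2}. \tag{2.1}$$

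The number $r$ increases with $\gamma$, and $r=1$ exactly when $\gamma=\gamma_*$.

Like the proof of (1.4), our arguments follow the performance estimation approach of Drori and Teboulle (2014). They rest on Theorem 4 of Taylor, Hendrickx and Glineur (2017), which we quote.

**Lemma 2.1.** *Let $0<\mu<L$. Finitely many triples $(x_i,g_i,f_i)$ are points, gradients and values of a function in $\mathcal F_{\mu,L}$ if and only if*

$$f_i-f_j-g_j^T(x_i-x_j)\ge\Gamma_{\mu,L}(x_i-x_j,\,g_i-g_j)\quad\text{for all }i,j, \tag{2.2}$$

*where*

$$\Gamma_{\mu,L}(a,b)=\frac\mu2\|a\|^2+\frac{\|b-\mu a\|^2}{2(L-\mu)}
=\frac{\|b\|^2+\mu L\|a\|^2-2\mu a^Tb}{2(L-\mu)}. \tag{2.3}$$

Let $F\in\mathcal F_{1,L}$ have its minimizer at $0$. For a point $a$ define

$$u_a=\frac{\nabla F(a)-a}{L-1},\qquad v_a=a-u_a,\qquad 
\Psi_a=\frac{F(a)-\frac12\|a\|^2}{L-1}-\frac12\|u_a\|^2 .$$

Then (2.2) for the ordered pair $(a,b)$ reads $\Psi_a-\Psi_b\ge u_b^T(v_a-v_b)$. For two points $x,y$ with gradients $g,h$, we abbreviate this decomposition as

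$$x=u+v,\qquad g=Lu+v,\qquad y=\bar u+\bar v,\qquad h=L\bar u+\bar v. \tag{2.4}$$

Adding the two inequalities for each pair of the points $0,x,y$ gives

$$u^Tv\ge0,\qquad \bar u^T\bar v\ge0,\qquad (u-\bar u)^T(v-\bar v)\ge0. \tag{2.5}$$

Adding those for $(x,y)$, $(0,x)$ and $(y,0)$ gives

$$u^Tv+\bar u^T\bar v-\bar u^Tv\ge0. \tag{2.6}$$

We also use linear changes of variables. If $f\in\mathcal F(H,\gamma H)$, then $F(\xi)=f(H^{-1/2}\xi)$ belongs to $\mathcal F_{1,\gamma}$. This substitution preserves the inner product of any gradient with any point. Conversely, if $F\in\mathcal F_{\mu,\gamma\mu}$ and $D$ is a positive diagonal matrix, then

$$f(x)=F(Dx)\ \text{ belongs to }\mathcal C(\kappa,\gamma)\ \text{ whenever }\ \gamma\,\mathrm{cond}(D)^2\le\kappa, \tag{2.7}$$

with $H=\mu D^2$.

## 3 Upper Bounds for One Step

Let $f\in\mathcal C(\kappa,\gamma)$. Multiplying $f$ by a positive constant does not change the iterates, so we take $f\in\mathcal F_{1,\kappa}$.

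Consider a step from $x\ne0$ to $y=x-\alpha g$, and let $h=\nabla f(y)$. Then $g^Th=0$. Since $\alpha\|g\|^2=(g-h)^T(x-y)\le\kappa\alpha^2\|g\|^2$, we have $\alpha\ge1/\kappa$. With $\hat g=g/\|g\|$, write

$$x=p\hat g+z,\qquad y=(1-\omega)p\hat g+z,\qquad z\perp g,\qquad 
\omega=\frac{g^T(x-y)}{g^Tx}. \tag{3.1}$$

Both $p$ and $\omega$ are positive, and the error increases exactly when $\omega>2$. The quantity $\omega$ involves only products of a gradient with a point. This is why it can be bounded without reference to $\kappa$.

**Lemma 3.1.** *We have $\omega\le1+r$.*

*Proof.* The case $\gamma=1$ follows by letting $\gamma\downarrow1$, so let $\gamma>1$. We must show that $g^Ty\ge-r\,g^Tx$, and we use only the relation $h^T(y-x)=0$. Both statements are preserved by the substitution of Section 2. We may therefore apply (2.4)–(2.6) with $L=s^2$.

Put

$$c=s-1,\qquad U=c(u-\bar u)+\bar v,\qquad V=s^2\bar u-cv.$$

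Expanding both sides verifies the identity

$$\begin{aligned}
c^2g^Tx&+(2s-1)g^Ty+s^2h^T(y-x)\\
&=s^2\|U\|^2+c\,U^TV+\|V\|^2\\
&\quad+s(s+1)\left[c^2(u^Tv+\bar u^T\bar v-\bar u^Tv)+(2s-1)\bar u^T\bar v\right].
\end{aligned} \tag{3.2}$$

The second line is nonnegative because $0<c<2s$. The third is nonnegative by (2.5) and (2.6). Hence $c^2g^Tx+(2s-1)g^Ty\ge0$. □

In the rest of this section we use (2.4) in the original variables, with $L=\kappa$. We first show that short steps obey Yuan's bound for every $\gamma$.

**Lemma 3.2.** *If $\alpha\le2/(\kappa+1)$, then $\|y\|\le q(\kappa)\|x\|$.*

*Proof.* We use the parametrization of Yuan (2010):

$$c_1=\alpha\kappa-1,\qquad c_2=1-\alpha,\qquad t=c_1/c_2\in[0,1].$$

Then $c_2=(\kappa-1)/(\kappa+t)$ and $y=-c_1u+c_2v$. Thus $\bar u=-c_1u+w$ and $\bar v=c_2v-w$ for some vector $w$. After a term $-\|w\|^2$ is dropped, the last two inequalities in (2.5) give

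$$(tu+v)^Tw\ge c_1u^Tv,\qquad (\kappa u-v)^Tw\ge-\alpha\kappa\,u^Tv.$$

Since $(\kappa+t)g=2\kappa(tu+v)+(\kappa-t)(\kappa u-v)$, we obtain

$$(\kappa-1)g^Tw\ge\kappa c_2\,[2c_1-\alpha(\kappa-t)]\,u^Tv=\kappa(c_1-c_2)u^Tv.$$

Therefore

$$\begin{aligned}
0=g^Th&=-\kappa^2c_1\|u\|^2+c_2\|v\|^2+\kappa(c_2-c_1)u^Tv+(\kappa-1)g^Tw\\
&\ge-\kappa^2c_1\|u\|^2+c_2\|v\|^2,
\end{aligned}$$

which says that $\|v\|^2\le\kappa^2t\|u\|^2$. Using $u^Tv\ge0$ and $0\le c_1\le c_2$, we conclude that

$$\frac{\|y\|^2}{\|x\|^2}\le\frac{c_1^2\|u\|^2+c_2^2\|v\|^2}{\|u\|^2+\|v\|^2}
\le\frac{c_1^2+c_2^2\kappa^2t}{1+\kappa^2t}=\phi(t).\qquad\square$$

**Lemma 3.3.** *Let $\alpha\ge2/(\kappa+1)$.*

*(a) If $r\le1$, then $\|y\|^2\le[\rho^2+r^2(1-\rho^2)]\,\|x\|^2$. If $r\ge1$, then $\|y\|\le r\|x\|$.*

*(b) If $f$ is even, then $\|y\|\le\rho\|x\|$.*

*Proof.* The point $x-\frac2{\kappa+1}g=\rho(v-u)$ has norm at most $\rho\|x\|$, because $u^Tv\ge0$. Since $z$ is the point of the search line nearest to $0$, we also have $\|z\|\le\rho\|x\|$.

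If $\omega\le1$, then $y$ lies between these two points. Hence $\|y\|\le\rho\|x\|$, and all the claims hold. So let $\omega>1$.

(a) By (3.1) and Lemma 3.1,

$$\|y\|^2\le r^2p^2+\|z\|^2=r^2\|x\|^2+(1-r^2)\|z\|^2.$$

Both bounds follow.

(b) We have $f(-y)=f(y)$ and $\nabla f(-y)=-h$. Adding (2.2) for the pairs $(x,y)$ and $(-y,x)$ gives

$$g^T(x+y)\ge\|x\|^2+\|y\|^2+\frac{\|g-x\|^2+\|h-y\|^2}{\kappa-1}.$$

Put $G=\|g\|$ and $\bar p=(\omega-1)p>0$. Then $\|g-x\|^2=(G-p)^2+\|z\|^2$, and $\|h-y\|\ge\bar p$ because $h\perp g$. Consequently

$$G(p-\bar p)\ge p^2+\frac{(G-p)^2}{\kappa-1}+\frac{\kappa}{\kappa-1}\|y\|^2.$$

In particular $\bar p<p$. On the other hand,

$$G(p-\bar p)\le p^2+(G-p)(p-\bar p)\le p^2+\frac{(G-p)^2}{\kappa-1}+\frac{\kappa-1}4(p-\bar p)^2.$$

Finally, $(p-\bar p)^2\le p^2-\bar p^2=\|x\|^2-\|y\|^2$. These three inequalities give $4\kappa\|y\|^2\le(\kappa-1)^2(\|x\|^2-\|y\|^2)$, which is the claim. □

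## 4 Two Dimensional Case

We now construct a step that attains equality in Lemma 3.1. Let $\gamma>1$ and $b_0=(s-1)/s^{3/2}$. Define continuously differentiable, piecewise quadratic functions $\psi_1,\psi_2$ by $\psi_i(0)=\psi_i'(0)=0$ and

$$\psi_1''=\begin{cases}\gamma&\text{on }(0,\infty),\\1&\text{elsewhere},\end{cases}\qquad
\psi_2''=\begin{cases}\gamma&\text{on }(0,b_0),\\1&\text{elsewhere}.\end{cases}$$

Then $F(a,b)=\psi_1(a)+\psi_2(b)$ belongs to $\mathcal F_{1,\gamma}$. Its gradients at

$$\xi_1=(1,\ b_0+\sqrt s),\qquad \xi_2=(1-s,\ b_0)$$

are

$$\eta_1=s^{3/2}(\sqrt s,\ 1),\qquad \eta_2=(s-1)(-1,\ \sqrt s).$$

These two gradients are orthogonal. Rotate the coordinates so that they point along the first and second positive axes. In the new coordinates, which we use from now on,

$$\xi_1=(p,\zeta),\quad \xi_2=(-rp,\zeta),\qquad 
p=\frac{(2s-1)\sqrt{s+1}}{s^{3/2}},\quad \zeta=\frac{(s-1)\sqrt{s+1}}{s}. \tag{4.1}$$

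Note that $\zeta^2/p^2=m$.

Let $D=\mathrm{Diag}[1,\tau]$ with $\tau>0$, and put $f(x)=F(Dx)$ and $x_k=D^{-1}\xi_k$. The gradient $g_1=D\eta_1$ is a positive multiple of $x_1-x_2$, and $g_2=D\eta_2$ is orthogonal to it. Hence (1.1) takes $x_1$ to $x_2$, and

$$\frac{\|x_2\|^2}{\|x_1\|^2}=\frac{r^2\tau^2+m}{\tau^2+m}. \tag{4.2}$$

By (2.7), $f\in\mathcal C(\kappa,\gamma)$ whenever $\gamma/\kappa\le\tau^2\le\kappa/\gamma$.

One bad step does not rule out Q-linear convergence in the asymptotic sense. The next lemma repeats the step forever, at the cost of an arbitrarily small increase in $\gamma$.

**Lemma 4.1.** *Let $1<\gamma<\gamma'\le\kappa$ and $\gamma'/\kappa\le\tau^2\le\kappa/\gamma'$. There are a function of two variables in $\mathcal C(\kappa,\gamma')$ and a starting point such that the method never terminates, and $\|x_{k+1}\|^2/\|x_k\|^2$ equals the right side of (4.2) for all $k\equiv1\pmod4$.*

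*Proof.* The point $(-rp,0)$ lies in the negative quadrant of the original coordinates, where $F=\frac12\|\xi\|^2$. Hence the gradient there is $\eta_3=(-rp,0)$. Let $F_1,F_2,F_3$ be the values of $F$ at $\xi_1$, $\xi_2$ and $(-rp,0)$.

For small $\varepsilon>0$, keep $\xi_1,\xi_2$ and these three gradients and values, and set

$$\xi_3=(-rp,\varepsilon),\qquad \xi_4=(\varepsilon^2p,\varepsilon),\qquad \eta_4=(0,\varepsilon),\qquad F_4=\varepsilon^2/2,$$

$$(\xi_{k+4},\eta_{k+4},F_{k+4})=(\varepsilon^2\xi_k,\ \varepsilon^2\eta_k,\ \varepsilon^4F_k),\qquad k\ge1. \tag{4.3}$$

Each $\xi_k-\xi_{k+1}$ is a positive multiple of $\eta_k$, and the $\eta_k$ are parallel to the two axes alternately.

Choose $\mu<1$ with $L:=\gamma'\mu>\gamma$. We claim that, for small $\varepsilon$, these triples and the zero triple satisfy (2.2).

Assign level $2l$ to the indices $4l+1,4l+2,4l+3$, level $2l+1$ to the index $4l+4$, and level $\infty$ to the zero triple. Take two distinct triples, and let $l$ be the smaller of their levels. Divide their points and gradients by $\varepsilon^l$ and their values by $\varepsilon^{2l}$. This does not affect (2.2).

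As $\varepsilon\to0$, the rescaled data converge, uniformly over all pairs, to one of finitely many limits. Each limit consists of either

- the data of $F$ at two distinct points among $\xi_1,\xi_2,(-rp,0),0$, or
- the data of $\frac12\|\xi\|^2$ at $(0,1)$ and $0$.

Every limit therefore satisfies (2.2) with $\Gamma_{1,\gamma}$.

Writing $P=(b-\mu a)/(L-\mu)$, we have

$$\frac{\partial\Gamma_{\mu,L}(a,b)}{\partial\mu}=\frac12\|a-P\|^2,\qquad 
\frac{\partial\Gamma_{\mu,L}(a,b)}{\partial L}=-\frac12\|P\|^2 .$$

For $a\ne0$ these derivatives never vanish together, so $\Gamma_{\mu,L}(a,b)<\Gamma_{1,\gamma}(a,b)$. Thus the finitely many limiting inequalities are strict for $(\mu,L)$, and the claim follows.

By Lemma 2.1, for each $N$ some function in $\mathcal F_{\mu,L}$ interpolates the zero triple and the first $N$ triples. These functions and their gradients vanish at $0$, and the gradients are $L$-Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges in $C^1$ on compact sets. Its limit $\tilde F\in\mathcal F_{\mu,L}$ interpolates all the triples.

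As before, the points $x_k=D^{-1}\xi_k$ are the iterates of (1.1) for $\tilde F(Dx)$. The lemma now follows from (2.7), (4.2) and (4.3). □

## 5 High Dimensional Case

The next example increases the error at many consecutive steps. Like the classical examples of Nemirovski and Yudin (1983), it brings in one new coordinate per step. Here each new coordinate is flatter than the last, so the iterates can move outward while $f$ decreases.

**Lemma 5.1.** *Let $\gamma>144$, and define positive numbers $\delta,\sigma,\lambda,\theta$ by*

$$\delta=\frac7{2s-10},\qquad \sigma^2=\frac{1-\delta}{1+\delta},\qquad \lambda^4=\frac3{\sigma^2},\qquad \theta=\sigma\lambda. \tag{5.1}$$

*Then $1<\theta^4<3$. If $N\ge2$ and $\gamma\lambda^{2(N+1)}\le\kappa$, there are $f\in\mathcal C(\kappa,\gamma)$ on $\Re^{N+2}$ and $x_1\neq0$ such that $\|x_{k+1}\|=\theta\|x_k\|$ for $1\le k<N$.*

*Proof.* Since $s>12$, we have $0<\delta<1/2$. Hence $1/3<\sigma^2<1$ and $\theta^4=3\sigma^2\in(1,3)$.

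Put $\mu=3/s$, $L=3s$ and $\varepsilon=1/(2(L-\mu))$. Then

$$\frac1\varepsilon=6s-\frac6s\ge\frac{38s+27}7=31+\frac{19}\delta>62. \tag{5.2}$$

Let $e_1,\dots,e_{N+2}$ be the coordinate vectors. For $1\le k\le N$, set $w_k=\sigma^{2k}$ and

$$\xi_k=\sigma^k(e_k+\sigma e_{k+1}),\qquad \eta_k=\sigma^k(e_k-3e_{k+2}),\qquad F_k=(1-31\varepsilon)w_k. \tag{5.3}$$

Let the index $0$ denote the zero triple, with $w_0=0$.

We verify (2.2) for $i\ne j$. As $\eta_j^T\xi_j=w_j$, its left side is

$$\Delta_{ij}=(1-31\varepsilon)w_i+31\varepsilon w_j-\eta_j^T\xi_i .$$

Put $W=w_i+w_j$. There are two cases.

*Case 1: $j=i+1$ and $i\ge1$.* Here $\eta_j^T\xi_i=w_j$ and $w_i-w_j=\delta W$. Also $\eta_i\perp\eta_j$ and $\xi_i-\xi_j=\sigma^ie_i-\sigma^{i+2}e_{i+2}$. With (5.2), this gives

$$\Delta_{ij}=(1-31\varepsilon)\delta W\ge19\varepsilon W,\qquad \|\eta_i-\eta_j\|^2=10W,\qquad \|\xi_i-\xi_j\|^2\le W.$$

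*Case 2: all other pairs.* Here $\eta_j^T\xi_i\le0$, $\xi_i^T\xi_j\ge0$ and $\eta_i^T\eta_j\ge-3\sqrt{w_iw_j}$. With (5.2), this gives

$$\Delta_{ij}\ge31\varepsilon W,\qquad \|\eta_i-\eta_j\|^2\le13W,\qquad \|\xi_i-\xi_j\|^2\le2W.$$

In both cases $\Delta_{ij}\ge\varepsilon(\|\eta_i-\eta_j\|^2+9\|\xi_i-\xi_j\|^2)$. Moreover, $\mu L=9$ and $(\eta_i-\eta_j)^T(\xi_i-\xi_j)=\Delta_{ij}+\Delta_{ji}\ge0$. By (2.3), condition (2.2) holds, so some $F\in\mathcal F_{\mu,\gamma\mu}$ interpolates the data.

Take $D=\mathrm{Diag}[\lambda^{-1},\dots,\lambda^{-(N+2)}]$ and $f(x)=F(Dx)$. By (2.7), $f\in\mathcal C(\kappa,\gamma)$. Since $3\lambda^{-2}=\theta^2$, the points $x_k=D^{-1}\xi_k$ and their gradients are

$$x_k=\theta^k(e_k+\theta e_{k+1}),\qquad g_k=(\sigma/\lambda)^k(e_k-\theta^2e_{k+2}).$$

Thus $x_{k+1}=x_k-\lambda^{2k}g_k$ and $g_{k+1}^Tg_k=0$. These points are therefore the iterates of (1.1), and $\|x_{k+1}\|=\theta\|x_k\|$. □

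The following bounds limit what any such example can achieve.

**Lemma 5.2.** *Let $1<\gamma\le\kappa$, and let $f\in\mathcal C(\kappa,\gamma)$ be defined on $\Re^n$. Then, for all $k$,*

$$\|x_k\|\le\min\left\{\kappa^{\frac12-\frac1{2s+2}},\ (1+2\gamma^2)^{n/2}\right\}\|x_1\|. \tag{5.4}$$

*Proof.* Normalize so that $f\in\mathcal F_{1,\kappa}$. Write $f_k=f(x_k)$ and $d_k=\alpha_kg_k$, and let $\omega_k,p_k$ be as in (3.1).

By (2.3), $\Gamma_{1,\gamma}(a,b)\ge a^Tb/(s+1)$. Apply this after the substitution of Section 2, to the pairs $(x_k,x_{k+1})$ and $(0,x_k)$. We get

$$f_k-f_{k+1}\ge\frac{g_k^Td_k}{s+1},\qquad f_k\le\frac s{s+1}\,g_k^Tx_k. \tag{5.5}$$

Hence $f_{k+1}\le(1-\omega_k/s)f_k\le\exp(-\omega_k/s)f_k$. By (3.1),

$$\|x_{k+1}\|^2\le\max\{1,(\omega_k-1)^2\}\|x_k\|^2\le\exp(\omega_k)\|x_k\|^2.$$

Thus $\|x_k\|^2f_k^{\,s}$ is nonincreasing. Since $\frac12\|x\|^2\le f(x)\le\frac\kappa2\|x\|^2$, we obtain $\|x_k\|^{2s+2}\le\kappa^s\|x_1\|^{2s+2}$. This is the first bound.

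For the second bound, consider a step that increases the error, so that $\omega_k>2$. For $f\in\mathcal F(H,\gamma H)$, strong monotonicity and cocoercivity of the gradient give

$$d_k^THd_k\le g_k^Td_k,\qquad \gamma^{-1}g_k^TH^{-1}g_k\le g_k^Tx_k<\tfrac12g_k^Td_k.$$

It follows that

$$g_k^T\left(\alpha_kH+\frac2{\gamma\alpha_k}H^{-1}\right)g_k\le2\|g_k\|^2.$$

So $H$ has an eigenvalue $\nu$ with $1/\gamma\le\alpha_k\nu\le2$. Assign the step to one such eigenvalue.

Let $j$ be the first step assigned to $\nu$. Step $k$ increases the squared error by at most $\|d_k\|^2=\alpha_kg_k^Td_k$. By (5.5), the total increase over all steps assigned to $\nu$ is at most

$$\frac{2(s+1)}\nu f_j\le2\gamma s\,\alpha_jg_j^Tx_j=2\gamma s\,\omega_jp_j^2\le2\gamma^2\|x_j\|^2,$$

where we used $\omega_j\le1+r\le s$.

There are at most $n$ such first steps $j_1<j_2<\cdots$, and

$$\|x_k\|^2\le\|x_1\|^2+2\gamma^2\sum_{j_i<k}\|x_{j_i}\|^2.$$

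Induction on the number of terms in this sum gives the second bound. □

## 6 Limits of the Q-linear convergence of the steepest descent method

Recall that $r$ and $m$ are the functions of $\gamma$ given in (2.1).

**Theorem 6.1.** *Let $\kappa>1$ and $1\le\gamma\le\kappa$. Then $Q(\kappa,\gamma)<1$ if and only if $\gamma<\gamma_*=6+4\sqrt2$. More precisely:*

*(a) If $\gamma\le\gamma_*$, then*

$$\frac{1-r^2}\kappa\le1-Q(\kappa,\gamma)^2\le\frac{20(1-r^2)}\kappa. \tag{6.1}$$

*(b) If $\gamma>\gamma_*$, then*

$$1<\sqrt{\frac{r^2\kappa+m\gamma}{\kappa+m\gamma}}\le Q(\kappa,\gamma)\le r, \tag{6.2}$$

*so $Q(\kappa,\gamma)\to r$ as $\kappa\to\infty$. For every $M$ smaller than the square root in (6.2), there are a function of two variables in $\mathcal C(\kappa,\gamma)$ and a starting point such that the method never terminates and*

$$\|x_{k+1}-x^*\|\ge M\|x_k-x^*\|\quad\text{for all }k\equiv1\pmod 4. \tag{6.3}$$

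*Proof.* (a) The class contains all quadratics with condition number $\kappa$. With Lemmas 3.2 and 3.3(a), this gives

$$q(\kappa)^2\le Q(\kappa,\gamma)^2\le\max\{q(\kappa)^2,\ \rho^2+r^2(1-\rho^2)\}. \tag{6.4}$$

By (1.3), $1-\rho^2\ge1-q(\kappa)^2\ge1/\kappa$. The left inequality in (6.1) follows.

For the right inequality, first let $\gamma\le4$. Then $r\le1/3$, and it suffices to note that $1-Q^2\le1-\rho^2\le4/\kappa$.

Now let $4\le\gamma\le\gamma_*$. Taking $\tau^2=\gamma/\kappa$ in (4.2) gives $1-Q^2\le(1-r^2)\gamma/(m\kappa)$. With $c=s-1\in[1,1+\sqrt2]$,

$$\gamma/m=4c+8+5/c+1/c^2.$$

This is a convex function of $c$. Its endpoint values, $18$ and $10+7\sqrt2$, are both less than $20$.

(b) The upper bound follows from Lemmas 3.2 and 3.3(a). The lower bound is (4.2) with $\tau^2=\kappa/\gamma$. For (6.3), keep this $\tau$ and apply Lemma 4.1 to the pair $\tilde\gamma<\gamma$, with $\tilde\gamma$ sufficiently close to $\gamma$. □

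**Theorem 6.2.** *Yuan's bound $\|x_{k+1}-x^*\|\le q(\kappa)\|x_k-x^*\|$ holds for $f\in\mathcal C(\kappa,\gamma)$, and is best possible, in each of the following cases:*

*(a) $\gamma\le2$;*

*(b) $\gamma\le7$ and $\kappa\ge100$;*

*(c) $f(x^*+a)=f(x^*-a)$ for all $a$, with any $\gamma\le\kappa$.*

*Proof.* Each case includes Yuan's extremal quadratic, so only the upper bound needs proof. Case (c) follows from Lemmas 3.2 and 3.3(b). In the other two cases, by (6.4), it is enough to find $t$ with $\phi(t)\ge\rho^2+r^2(1-\rho^2)$.

(a) Substitution gives

$$\phi(1/\kappa)=\rho^2+\chi(\kappa)^2(1-\rho^2),\qquad \chi(\kappa)=\frac{(\kappa-1)^2}{2(\kappa^2+1)}.$$

The function $\chi$ increases on $[1,\infty)$. The inequality $r\le\chi(\gamma)$ reduces to $(s-1)(2s^3-3s-3)\le0$, which holds for $1\le s\le\sqrt2$. Hence $r\le\chi(\kappa)$.

(b) Here $r^2<0.4$, and for $\kappa\ge100$,

$$1-\phi(0.1)\le\frac{2.2}\kappa+\frac{10}{\kappa^2}\le\frac{2.3}\kappa<\frac{2.4\,\kappa}{(\kappa+1)^2}\le(1-r^2)(1-\rho^2).\qquad\square$$

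**Theorem 6.3.** *If $144<\gamma\le\kappa$, then*

$$\frac25\left(\frac\kappa\gamma\right)^{\frac12-\frac7{\sqrt\gamma+2}}\le R(\kappa,\gamma)\le\kappa^{\frac12-\frac1{2\sqrt\gamma+2}}. \tag{6.5}$$

*The lower bound is achieved in dimension $O(\log\kappa)$. For fixed $\gamma$, growth by any fixed positive power of $\kappa$ requires dimension at least of order $\log\kappa$.*

*Proof.* The upper bound and the last assertion follow from Lemma 5.2.

In the notation of (5.1), put $\ell=\ln\frac{1+\delta}{1-\delta}$. This is convex in $\delta$ on $[0,1/2]$, so $\ell\le2\delta\ln3$. Therefore

$$\beta:=\frac{\ln\theta}{2\ln\lambda}=\frac12\cdot\frac{\ln3-\ell}{\ln3+\ell}\ge\frac12\cdot\frac{1-2\delta}{1+2\delta}=\frac12-\frac7{s+2}.$$

Let $N$ be the integer with $\lambda^{2(N+1)}\le\kappa/\gamma<\lambda^{2(N+2)}$. Since $\lambda^4>3$, we have $N=O(\log\kappa)$. Moreover $R\ge\theta^{N-1}$. This follows from Lemma 5.1 if $N\ge2$, and from $R\ge1$ otherwise. Finally,

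$$\theta^{N-1}=\theta^{-3}\lambda^{2(N+2)\beta}\ge3^{-3/4}(\kappa/\gamma)^\beta,$$

and $3^{-3/4}>2/5$. □

## 7 Discussion

Whether exact line searches always reduce the 2-norm of the error on $\mathcal C(\kappa,\gamma)$ is decided by $\gamma$ alone, and the threshold is $6+4\sqrt2$. In the special case $\gamma=\kappa$, this doubles the threshold $3+2\sqrt2$ supplied by (1.4). By Theorem 6.2(c), every counterexample must be asymmetric about its minimizer.

Every descent method satisfies $\|x_k-x^*\|\le\sqrt\kappa\,\|x_1-x^*\|$ on $\mathcal F_{\mu,\kappa\mu}$. Theorem 6.3 shows that, for steepest descent and large $\gamma$, the exponent $1/2$ can be lowered only by an amount of order $\gamma^{-1/2}$.

We have not determined the largest $\gamma$ for which $Q(\kappa,\gamma)=q(\kappa)$ for all $\kappa\ge\gamma$. By Theorem 6.2(a) and (6.1), it is at least $2$ and strictly less than $\gamma_*$. Nor have we located the value of $\gamma$ at which $R(\kappa,\gamma)$ becomes unbounded in $\kappa$. It lies between $\gamma_*$ and $144$, and the latter constant has not been optimized.
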